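\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QPP}{\texttt{QPMCMC2}}

\title{Exact Multiproposal MCMC with an Untrusted Quantum Device}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum multiproposal Markov chain Monte Carlo (MCMC) uses a short quantum circuit to select each new state from $P$ proposals. Its detailed balance is exact only as long as the circuit runs correctly. We ask whether detailed balance can survive arbitrary hardware faults without loss of the quantum speedup. For Tjelmeland proposals, it can. Our sampler hides the current state among the proposals and moves only when the device finds it again. It needs one classical target evaluation per iteration and is exactly reversible whatever the device does, provided that the device retains nothing between iterations. A working device makes $\cO(\sqrt P/\epsilon)$ queries and delivers at least $1-\epsilon$ times the Dirichlet form of the $P$-proposal Barker kernel. On every target, this is within a constant factor of the best reversible Tjelmeland step available to a perfect quantum computer with the same order of queries. For informed single-spin moves, the answer is no. We exhibit a move on $n$ spins that a trusted device makes with $\cO(\sqrt n)$ queries, while every protocol that tolerates an untrusted device needs $\Omega(n)$ classical evaluations or $2^{\Omega(n)}$ quantum queries.
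\end{abstract}

\section{Introduction}

The multiproposal sampler of \citet{tjelmeland} draws a random offset near the current state, draws $P$ proposals around the offset, and picks one of the resulting $P+1$ points with probability proportional to the target. Its spectral gap is at most $P$ times that of the corresponding Metropolis--Hastings chain \citep{pozza}, so it is useful only if selection takes less time than $P$ target evaluations. \citet{holbrook} performs the selection approximately with $\cO(\sqrt P)$ quantum queries. Given a bound on local target ratios, the \QPP\ algorithm of \citet{lin} performs it exactly. Those authors put forward two advantages of their design: detailed balance holds exactly, and each iteration is a separate short circuit suited to noisy hardware. But the first claim assumes that there is no noise. The device announces the next state, so its errors enter the transition kernel and can shift the stationary distribution. Can one have both advantages at once?

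The existing remedies that we know of either restrict the errors or remove the device from the transition. The sampler of \citet{layden} tolerates noise that keeps its proposal symmetric, and that of \citet{sanderski} tolerates noisy energies that are unbiased and bounded. One may also fit an explicit classical proposal to the device's output and apply a Metropolis correction \citep{hamze,kawamata,jwa}. This is exact, but its efficiency is that of the fitted model. General verification protocols need a client with trusted quantum hardware \citep{bfk} or a cryptographic assumption \citep{mahadev}, and they have a nonzero soundness error.

We show that the Tjelmeland construction supplies its own protection. Its $P+1$ points are exchangeable, so the device need not be told which one is the current state. We ask the device for a short list of good points, and we move within the list only if the current state is on it. This leads to three results. First, the chain is exactly reversible for every behavior of the device, while a working device retains the quadratic speedup (Theorem~\ref{thm:main}). Second, trusting the device would gain at most a constant factor, on any target (Theorem~\ref{thm:opt}). Third, such protection is not available for quantum MCMC in general. \citet{lin} suggest extending their method to the informed proposals of \citet{zanella}, and we prove that distrust then has an exponential price (Theorem~\ref{thm:lower}).

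Several ingredients are borrowed. Asking an untrusted party for a short list that contains a secret sample is the upper bound protocol of \citet{fortnow} and \citet{aiello}. Our auxiliary heights come from slice sampling \citep{neal}, and listing the solutions in a random hash cell is a standard way to sample with a trusted solver \citep{bgp,ermon}. \citet{murray} obtain a guarantee of a similar kind for MCMC driven by an arbitrary stream of numbers chosen without sight of the chain. To our knowledge, the combination of a proved quantum speedup with exactness under arbitrary faults is new, as is the lower bound.

\section{Preliminaries}

This section fixes our measure of efficiency, our model of faults and the quantum subroutines that we use.

\subsection{Tjelmeland kernels and Dirichlet forms}

Let $\pi\propto w$ be a target on a finite set $\mathcal A$, with $w>0$, and let $\bar q$ be a symmetric Markov kernel. From the state $\theta_0=x$, the \emph{Barker kernel} $K_P$ draws an offset $z\sim\bar q(x,\cdot)$ and independent proposals $\theta_1,\dots,\theta_P\sim\bar q(z,\cdot)$. It then moves to $\theta_i$, $0\le i\le P$, with probability proportional to $w(\theta_i)$. This is the kernel that \QPP\ implements.

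We assume that proposals are generated from seeds. That is, there are a finite abelian group $G_0$ and maps $g_z:G_0\to\mathcal A$ such that $g_z(\xi)\sim\bar q(z,\cdot)$ for uniform $\xi$, and we can draw uniformly from $g_z^{-1}(x)$. For a random walk, the seed simply labels the increment.

The Dirichlet form of a $\pi$-reversible kernel $K$ is
\[
\cE_K(f)=\tfrac12\sum_{x,y}\pi(x)K(x,y)(f(x)-f(y))^2 .
\]
We write $K\succeq\alpha K'$ if $\cE_K(f)\ge\alpha\cE_{K'}(f)$ for all $f$. This implies $\mathrm{Gap}(K)\ge\alpha\,\mathrm{Gap}(K')$ and a corresponding comparison of asymptotic variances \citep[Lemma 32]{alv}. The kernels in Section~\ref{sec:main} have the form $K(x,y)=\sum_z\bar q(x,z)K^z(x,y)$. Since $\bar q$ is symmetric,
\begin{equation}\label{eq:local}
\cE_K(f)=\frac{\sum_z\cE^z_K(f)}{\sum_xw(x)},\qquad
\cE^z_K(f):=\tfrac12\sum_{x,y}\bar q(z,x)w(x)K^z(x,y)(f(x)-f(y))^2 .
\end{equation}
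We may therefore compare kernels one offset at a time.

\subsection{Controllers and devices}

A \emph{protocol} describes one iteration. A reliable classical computer, the \emph{controller}, receives the current state and has private randomness and access to $w$. It exchanges a bounded number of classical messages with a device and then outputs the next state. By convention, the controller sends the first and last messages, which may be empty. The list of all messages and replies is the \emph{transcript}.

\begin{definition}
A \emph{device} is any rule that assigns a probability distribution to the next reply, given the transcript of the current iteration so far. A protocol is \emph{fault-proof} if its kernel leaves $\pi$ invariant for every device.
\end{definition}

A device may know the whole target and have unlimited computing power. The definition thus covers gate and readout errors, a miscompiled target oracle and deliberate cheating. Different iterations may use different devices, chosen independently of the chain, so drift is covered too. The definition excludes access to the controller's private data and memory of earlier iterations. Appendix~\ref{app} explains why both exclusions are needed.

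\subsection{Three facts about quantum queries}

\begin{itemize}
\item[(Q1)] If exactly $t\ge1$ of $N$ items are marked and $t$ is known, then $\cO(\sqrt{N/t})$ queries find a marked item with certainty \citep{bhmt}.
\item[(Q2)] The maximum of $N$ numbers can be found with probability at least $9/10$ using $\cO(\sqrt N)$ queries \citep{durr}.
\item[(Q3)] Suppose that two oracles differ only on a set $Y$. Let $a_t$ be the probability that the address of an algorithm's $t$-th query, if measured, lies in $Y$ when the first oracle is used. Then the algorithm's two purified final states are at distance at most $2\sum_t\sqrt{a_t}$ \citep{bbbv}. The same quantity bounds the total variation distance between its two output distributions.
\end{itemize}

\section{Main Result: Fault-Proof Quantum Multiproposal MCMC}\label{sec:main}

We first state the guarantees for our sampler (Algorithm~\ref{alg}) and explain what they mean. We then describe the sampler and prove them.

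\begin{theorem}\label{thm:main}
Fix an integer $P\ge1$ and $\epsilon\in(0,1)$. Let $K_D$ be the kernel of Algorithm~\ref{alg} with device $D$. The controller makes at most one new target evaluation per iteration, and the following statements hold for every target.
\begin{enumerate}
\item[(i)] $K_D$ is $\pi$-reversible for every device $D$.
\item[(ii)] There is a quantum device $D_*$ that makes $\cO(\sqrt P/\epsilon)$ queries to $w$ and $g_z$ and satisfies $K_{D_*}\succeq(1-\epsilon)K_P$.
\end{enumerate}
\end{theorem}

The device $D_*$ needs no bound on target ratios. Say that a device has \emph{fidelity} $\varphi$ if it acts as $D_*$ for the whole iteration with probability $\varphi$ and acts as some arbitrary device $D'$ otherwise.

\begin{corollary}\label{cor:fidelity}
If $D$ has fidelity $\varphi$, then $K_D\succeq\varphi(1-\epsilon)K_P$.
\end{corollary}

Indeed, $K_D=\varphi K_{D_*}+(1-\varphi)K_{D'}$, and $K_{D'}$ is reversible with a nonnegative Dirichlet form.

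To measure the price of distrust, we compare with a generous class of noiseless algorithms. A \emph{$T$-query Tjelmeland step} draws $z\sim\bar q(x,\cdot)$ and runs a quantum algorithm that knows $x$, $z$ and all of $\pi$. The algorithm makes $T$ queries to a table, of any length, of independent draws from $\bar q(z,\cdot)$. It then either stays at $x$ or names the position of the entry to which it moves. We require each $K^z$ to be reversible with respect to $\bar q(z,\cdot)w(\cdot)$. This holds for any selection rule in detailed balance on the exchangeable cloud of proposals. One example is \QPP\ with a fixed number of amplification rounds and failure counted as rejection.

\begin{theorem}\label{thm:opt}
Take $P=(2T+1)^2$, so that $D_*$ makes $\cO(T/\epsilon)$ queries. Then, for every target and every $T$-query Tjelmeland step $K$,
\[
K_{D_*}\succeq\tfrac{1-\epsilon}{2}\,K .
\]
\end{theorem}

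\subsection{Significance}

\subsubsection{Faults cost time and cause no bias}

Suppose that the hardware changes from one iteration to the next but always has fidelity at least $\varphi$. By Corollary~\ref{cor:fidelity}, every step of the lazy chain contracts the $L^2(\pi)$ distance to the target by a factor $1-\varphi(1-\epsilon)\mathrm{Gap}(K_P)/2$ or better. A device that fails $99$ times in $100$ therefore loses at most a further factor of $100$ in this rate, and the limit is still $\pi$. The user needs neither a noise model nor the value of $\varphi$.

\subsubsection{The speedup survives a fixed error rate}

Suppose that each query, with its surrounding gates, fails independently with a small probability $\eta$ and with arbitrary consequences. Take $\epsilon=1/2$ and $P$ of order $\eta^{-2}$, so that $D_*$ makes at most $1/\eta$ queries. The fidelity is at least $1/4$, and hence $K_D\succeq K_P/8$. Thus $1/\eta$ noisy queries do the work of order $\eta^{-2}$ proposals, however long the chain is run. How much those proposals help depends on the target, as it does classically \citep{pozza}.

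\subsection{The sampler and its exactness}

Let $N=2^\ell$ be the least power of two with $N-1\ge4800P/\epsilon$. We have not optimized this constant. A \emph{ticket} is an element $\omega=(\xi,u)$ of the group $G=G_0\times\mathbb Z_N$, where $u\in\{0,\dots,N-1\}$. Given the offset $z$, its \emph{state} is $g_z(\xi)$. Given also a \emph{cap} $M>0$, the ticket is \emph{marked} if $uM<Nw(g_z(\xi))$. Each seed of a state $x$ then carries
\[
\nu(x)=\min\{N,\lceil Nw(x)/M\rceil\}\ge1
\]
marked tickets. We put $h(x)=w(x)/\nu(x)$.

Elements $a,b_1,\dots,b_\ell$ of $G$ define a \emph{cloud} of $N$ tickets,
\[
\omega_j=a+\sum_{i=1}^{\ell}j_ib_i,\qquad j\in\{0,1\}^\ell .
\]
A circuit computes $\omega_j$ from $\ell$ index qubits by $\ell$ controlled additions. No table of proposals is ever generated or stored.

\begin{algorithm}[ht]
\caption{One iteration of the fault-proof sampler}\label{alg}
\begin{algorithmic}[1]
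\Require The current state $x$ and the stored value $w(x)$. On any malformed reply, return $x$.
\State Draw $z\sim\bar q(x,\cdot)$. Send $z$ to the device and receive a cap $M>0$.
\State Draw $\omega$ uniformly from the marked tickets with state $x$.
\State Draw $I\in\{0,1\}^\ell$ and $b_1,\dots,b_\ell\in G$ uniformly. Set $a=\omega-\sum_iI_ib_i$, so that $\omega_I=\omega$.
\State Send $(a,b_1,\dots,b_\ell)$ to the device and receive a list $S\subseteq\{0,1\}^\ell$.
\State If $I\notin S$ or $S=\{I\}$, \Return $x$.
\State Draw $J$ uniformly from $S\setminus\{I\}$. Let $y$ be the state of $\omega_J$, and evaluate $w(y)$.
\State If $\omega_J$ is marked, \Return $y$ with probability $\min\{1,h(y)/h(x)\}$. In all other cases, \Return $x$.
\end{algorithmic}
\end{algorithm}

A working device lists the marked indices. The controller checks only two entries of the list and never checks that it is complete.

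\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $x\sim\pi$. The probability of obtaining $z$, $M$ and a given marked ticket $\omega$ with state $x$ is
\[
\pi(x)\,\bar q(x,z)\,D(M\mid z)\,\frac1{|G_0|\,\bar q(z,x)\,\nu(x)}
=\frac{D(M\mid z)}{|G_0|\sum_vw(v)}\,h(x).
\]
For fixed $I$ and $b=(b_1,\dots,b_\ell)$, the map $\omega\mapsto a$ is a bijection. The law of $S$ depends only on $(z,M,a,b)$. Hence each transcript $\tau=(z,M,a,b,S)$ satisfies
\[
\Pr(\tau,\ I=i)=\kappa(\tau)\,h(x_i)\,\one[\omega_i\text{ is marked}],
\]
where $x_i$ is the state of $\omega_i$ and $\kappa(\tau)$ does not depend on $i$. The probability of $\tau$ together with an accepted move from index $i$ to index $j\ne i$ is zero unless both indices are marked and belong to $S$. In that case it equals
\[
\kappa(\tau)\,\frac{\min\{h(x_i),h(x_j)\}}{|S|-1}.
\]
This is symmetric in $i$ and $j$. Summing over $\tau$ and over the pairs with $x_i=x$ and $x_j=y$ gives detailed balance.
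\end{proof}

\subsection{Efficiency and query complexity}

Fix $z$ and $f$, and put $q=\bar q(z,\cdot)$. Inside expectations, $(w,f)$ and $(w',f')$ denote values at two independent draws from $q$. For $M>0$, define
\[
w_M=\min\{w,M\},\qquad m=\E w_M,\qquad \rho(M)=m/M .
\]
The function $\rho$ is continuous and nonincreasing, equals $1$ near zero, and tends to $0$ at infinity. All our comparisons pass through the form $C_M=V_M+U_M/\rho(M)$, where
\begin{align*}
V_M&=\frac{\E[w_Mw'_M(f-f')^2]}{2m}=\min_{c}\E[w_M(f-c)^2],\\
U_M&=\tfrac12\E[(\min\{w,w'\}-M)_+(f-f')^2].
\end{align*}
Checking the cases $\min\{w,w'\}\le M$ and $\min\{w,w'\}>M$ shows that
\begin{equation}\label{eq:cap}
C_M=\frac1{2m}\E\big[\min\{ww'_M,\,w'w_M\}(f-f')^2\big].
\end{equation}
Thus $C_M$ belongs to the independence sampler with proposal proportional to $qw_M$. We show that it dominates the Barker form, and then that a working device nearly attains it.

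\begin{lemma}\label{lem:barker}
If $\rho(M)\le1/(3P)$, or if $w\le M$ on the support of $q$, then $\cE^z_{K_P}(f)\le C_M$.
\end{lemma}

\begin{proof}
Shift $f$ so that $\E[w_Mf]=0$, which gives $V_M=\E[w_Mf^2]$. Let $\theta_0,\dots,\theta_P$ be independent draws from $q$, with values $w_i$ and $f_i$. By exchangeability,
\[
\cE^z_{K_P}(f)=\frac12\sum_{i=1}^P\E\frac{w_0w_i(f_0-f_i)^2}{w_0+\dots+w_P}
=\frac1{P+1}\,\E\min_c\sum_{i=0}^Pw_i(f_i-c)^2 .
\]
Let $H=\{w>M\}$. Take $c=0$ if no $\theta_i$ lies in $H$. Otherwise take $c=f_{i^*}$, where $i^*$ maximizes $w_i$ and ties are broken uniformly. This rule is symmetric, so $\cE^z_{K_P}(f)\le\E[w_0(f_0-c)^2]$. If $q(H)=0$, the right side is $V_M$ and we are done. Otherwise put $A=\E[f^2\one_H]$ and $m_0=\E[w\one_{H^c}]$, so that $m=m_0+Mq(H)$.

On the event $\theta_0\notin H$, we may replace $c$ by the result $c'$ of applying the same rule to $\theta_1,\dots,\theta_P$. This is independent of $\theta_0$, with $\E c'^2\le PA$ and $\E|c'|\le P\,\E[|f|\one_H]$. We also have $\E[wf\one_{H^c}]=-M\E[f\one_H]$ and $(\E[|f|\one_H])^2\le q(H)A$. Expanding the square gives
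\[
\E[w_0(f_0-c)^2;\ \theta_0\notin H]\le\E[wf^2\one_{H^c}]+Pm_0A+2PMq(H)A .
\]
On the event $\theta_0\in H$, only the case $i^*\ne0$ contributes. The events $i^*=0$ and $i^*=1$ are disjoint and are exchanged by swapping $\theta_0$ and $\theta_1$. Therefore
\begin{align*}
\E[w_0(f_0-c)^2;\ \theta_0\in H]
&=P\,\E[\min\{w_0,w_1\}(f_0-f_1)^2;\ \theta_0,\theta_1\in H,\ i^*=1]\\
&\le\tfrac P2\,\E[\min\{w_0,w_1\}(f_0-f_1)^2;\ \theta_0,\theta_1\in H]\\
&\le PU_M+PMq(H)A .
\end{align*}
The two bounds sum to at most $\E[wf^2\one_{H^c}]+3PmA+PU_M$. Since $3Pm\le M$, this is at most $V_M+U_M/\rho(M)$.
\end{proof}

\begin{lemma}\label{lem:device}
There is a quantum device $D_*$ making $\cO(\sqrt P/\epsilon)$ queries with the following property. For each $z$, with probability at least $1-\epsilon/2$, its cap satisfies
\begin{equation}\label{eq:good}
\frac1{1200P}\le\rho(M)\le\frac1{3P}.
\end{equation}
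Conditionally on any such cap, the form $\cE^z(f)$ of Algorithm~\ref{alg} is at least $(1-\epsilon/2)C_M$.
\end{lemma}

\begin{proof}
\emph{Independence in the cloud.} For distinct indices $j,j',j''$ and uniform $b$, the pair $(\omega_{j'}-\omega_j,\ \omega_{j''}-\omega_j)$ is uniform on $G^2$. To see this, replace $b_i$ by $-b_i$ wherever $j_i=1$. The two differences become sums of the $b_i$ over distinct nonempty sets. Some $b_i$ occurs in exactly one sum, and some other $b_{i'}$ occurs in the other sum. With the remaining terms fixed, the map from $(b_i,b_{i'})$ to the pair is a bijection.

\emph{The first reply.} The device estimates a quantile by maximum finding, an idea also used by \citet{hamoudi}. Give the ticket $(\xi,u)$ the priority $Nw(g_z(\xi))/(u+1)$. A uniform ticket has priority at least $t$ with probability between $\rho(t)-1/N$ and $\rho(t)$. Choose $t_1<t_2$ with $\rho(t_1)=1/(3P)$ and $\rho(t_2)=1/(1200P)$.

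The device draws a uniformly random cloud of its own, whose size is a power of two in $[60P,120P)$. Its tickets are uniform and pairwise independent. The expected number with priority at least $t_1$ is at least $10$, so by Chebyshev's inequality there is none with probability at most $1/10$. By a union bound, some priority reaches $t_2$ with probability at most $1/10$. Hence (Q2) returns a value in $[t_1,t_2]$ with probability at least $7/10$. The device replies with the median of $\cO(\log(2/\epsilon))$ independent trials. This satisfies \eqref{eq:good} with the required probability and costs $\cO(\sqrt P\log(2/\epsilon))$ queries.

\emph{The second reply.} Let $k=\lceil4+2N/(3P)\rceil=\cO(1/\epsilon)$. Following \citet{degraaf}, for $t=k,k-1,\dots,1$ the device runs (Q1) as if exactly $t$ marked indices were still unlisted. It tests the result and lists it if it is marked. If at most $t$ remain before stage $t$, then at most $t-1$ remain after it. So $S$ is exactly the set of marked indices whenever that set has at most $k$ elements. The cost is $\cO(\sqrt{Nk})=\cO(\sqrt P/\epsilon)$.

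\emph{The transition probabilities.} Fix a cap satisfying \eqref{eq:good} and write $\rho=\rho(M)$. Condition on $I$, on $\omega$, and on the value of a marked ticket $\omega_j$ with $j\ne I$. Every other ticket is still uniform. Hence the number $X$ of marked indices other than $I$ and $j$ has conditional mean
\[
\mu=(N-2)\,\E[\nu/N]\le(N-1)\rho+1 .
\]
In particular, $k-1\ge1+2\mu$. The tangent to $1/(1+X)$ at $X=\mu$ gives
\[
\frac{\one[X\le k-2]}{1+X}\ge\frac{1+2\mu-X}{(1+\mu)^2},
\]
where we use convexity for $X\le k-2$ and the sign of the right side for $X\ge k-1$. Taking expectations shows that $J=j$ has conditional probability at least $1/(1+\mu)$.

Each of the $N-1$ tickets $\omega_j$ with $j\ne I$ is marked and has state $y$ with probability $q(y)\nu(y)/N$. Also $\nu/N\ge w_M/M$. The kernel $K^{z,M}$ given the offset and the cap therefore satisfies, for $x\ne y$,
\begin{align*}
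q(x)w(x)K^{z,M}(x,y)
&\ge\frac{N-1}{1+\mu}\,q(x)q(y)\,\frac{\min\{w(x)\nu(y),\,w(y)\nu(x)\}}{N}\\
&\ge\frac{(N-1)\rho}{(N-1)\rho+2}\,q(x)q(y)\,\frac{\min\{w(x)w_M(y),\,w(y)w_M(x)\}}{m}.
\end{align*}
Since $(N-1)\rho\ge4/\epsilon$, the first factor in the last line is at least $1-\epsilon/2$. Now apply \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given $z$, the cap is independent of $x$, so $\cE^z_{K_{D_*}}$ is the average of the conditional forms. The two lemmas give $\cE^z_{K_{D_*}}(f)\ge(1-\epsilon/2)^2\cE^z_{K_P}(f)$. Sum over $z$ using \eqref{eq:local}.
\end{proof}

\subsection{Comparison with a trusted device}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We first show that $K^z(x,y)\le Pq(y)$ for $y\ne x$. We may assume $q(y)<1$. Draw an auxiliary table from $q$ conditioned to avoid $y$. Independently, put each position into a set $Y$ with probability $q(y)$, and overwrite these positions with $y$. The result has the law of the true table.

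A run on the auxiliary table is independent of $Y$. Each of its query addresses, and its output, therefore lies in $Y$ with probability at most $q(y)$ on average. By (Q3) and Minkowski's inequality, $\sqrt{K^z(x,y)}\le(2T+1)\sqrt{q(y)}$, as claimed.

For $x\ne y$, put $F(x,y)=q(x)w(x)K^z(x,y)$. Reversibility gives
\[
F(x,y)=F(y,x)\le Pq(x)q(y)\min\{w(x),w(y)\}.
\]
Take a cap satisfying \eqref{eq:good}, so that $Pm\le M$. Write $F=F_1+F_2$ with $F_1(x,y)=\min\{F(x,y),PMq(x)q(y)\}$. Then $F_2(x,y)\le Pq(x)q(y)(\min\{w(x),w(y)\}-M)_+$, so $F_2$ contributes at most $PU_M$ to $\cE^z_K(f)$.

The sum of row $x$ of $F_1$ is at most $q(x)w(x)$. It is also at most $Pq(x)\sum_yq(y)w_M(y)\le q(x)M$, and hence at most $q(x)w_M(x)$. Shift $f$ so that $\E[w_Mf]=0$ and use $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$. This shows that $F_1$ contributes at most $2V_M$. Thus $\cE^z_K(f)\le2C_M$, and Lemma~\ref{lem:device} and \eqref{eq:local} complete the proof.
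\end{proof}

\section{Case Study: Single-Spin Moves}

We now take $\mathcal A=\{-1,1\}^n$ and consider two ways to choose among spin flips. The Tjelmeland moves of \citet{lin} can be protected at no asymptotic cost. Informed moves cannot.

\subsection{Tjelmeland moves for the phylogenetic Ising model}

\citet{lin} let $\bar q(z,\cdot)$ be uniform on $z$ and its $n$ neighbors. We take $G_0=\mathbb Z_{n+1}$, with seed $0$ doing nothing and seed $i$ flipping spin $i$. Their algorithm uses a number $\mathcal L$ such that $w(x)/w(z)\le\mathcal L$ whenever $\bar q(z,x)>0$. For their Ising model with coupling $J$ on a network $\mathcal G$, this is $\mathcal L=e^{2J\deg(\mathcal G)}$. They bound the success probability below by $\mathcal L^{-2}$, which with amplitude amplification guarantees $\cO(\mathcal L)$ queries for any number of proposals. The same bound holds without trust.

\begin{corollary}
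For any $\bar q$ and $w$ admitting such a bound $\mathcal L$, take $P=\lceil\mathcal L^2\rceil$. Then $D_*$ makes $\cO(\mathcal L/\epsilon)$ queries, and $K_{D_*}\succeq(1-\epsilon)K_{P'}$ for every $P'\ge1$.
\end{corollary}

\begin{proof}
By symmetry of $\bar q$, any two weights on the support of $q$ have ratio at most $\mathcal L^2$. A cap below the largest of these weights thus has $\rho(M)\ge\mathcal L^{-2}$ and violates \eqref{eq:good}. So every cap satisfying \eqref{eq:good} falls under the second case of Lemma~\ref{lem:barker}, which holds for any number of proposals.
\end{proof}

\subsection{A lower bound for informed moves}

For adjacent configurations $x$ and $y$, let $w_{xy}$ equal $1$ at $x$ and $y$ and $4^{-n}$ elsewhere. The sampler of \citet{zanella} with square-root weights moves from $x$ to $y$ with probability $1-o(1)$. By (Q1), a trusted device that is given $x$ finds $y$ with $\cO(\sqrt n)$ queries, and swapping the two states is reversible. The next theorem covers all protocols, with any number of rounds and any message lengths.

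\begin{theorem}\label{thm:lower}
Consider a protocol that is fault-proof for every target $w_{xy}$ and whose controller makes at most $c$ target evaluations. Let $K_{xy}$ be its kernel when the device is a quantum algorithm making at most $T\ge1$ target queries. Neither algorithm depends on $(x,y)$ except through the oracle and its inputs. Then, for a uniformly random ordered adjacent pair $(x,y)$ and every $\delta\in(0,1)$,
\[
\E\,K_{xy}(x,y)\le3\delta+2^{-n}+\frac{2(c+1)+(1+\ln(1/\delta))\log_2(16T^2/\delta^3)}{n}.
\]
In particular, making the move with constant probability requires $c=\Omega(n)$ or $T=2^{\Omega(n)}$.
\end{theorem}

The choice $\delta=1/n$ gives the bound $\cO((c+\log n\,\log(nT))/n)$, which is sharp up to logarithmic factors in $n$. The controller can test about $c$ random neighbors by itself. Alternatively, it can reveal a random subcube of dimension about $2\log_2T$ through its state, ask for a pair of points, and make a Metropolis swap if its state is one of them.

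The idea of the proof is as follows. The device cannot find the pair until the messages have nearly located the current state. By then they usually also reveal which of $x$ and $y$ it is. A faulty device can use this to help in one direction only.

\begin{proof}
Let $D_1$ be the given device with oracle $w_{xy}$, and let $D_0$ be the same device with the constant oracle $4^{-n}$. We regard both as reply rules, extended arbitrarily to transcripts that they never produce. In the \emph{blank run from $v$}, the device is $D_0$, and the controller starts at $v$ with an oracle equal to $1$ at $v$ and $4^{-n}$ elsewhere.

A \emph{prefix} is an initial part of a transcript that ends with a controller message. Let $p_v(\sigma)$ be the probability of the prefix $\sigma$ in the blank run from $v$. For a uniform starting point, the posterior is $\mu_\sigma(v)=p_v(\sigma)/\sum_up_u(\sigma)$, which we set to zero if the denominator vanishes. Put $s=8T^2/\delta^2$, and call $v$ \emph{exposed} at $\sigma$ if $\mu_\sigma(v)\ge1/s$. Let $\Sigma$ be the set of minimal prefixes at which $x$ or $y$ is exposed, and define the overlap
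\[
R_{xy}=\sum_{\sigma\in\Sigma}\min\{p_x(\sigma),p_y(\sigma)\}.
\]
Let $\beta_{xy}$ be the probability that the controller evaluates or outputs $y$ in the blank run from $x$. That run does not depend on $y$, so $\E\beta_{xy}=\E\beta_{yx}\le(c+1)/n$.

\emph{Step 1: before exposure, the device notices nothing.} Start the controller at $x$. Halt when a prefix in $\Sigma$ occurs, when the controller is about to evaluate or output $y$, or when the protocol ends. Until then, the controller acts in the same way with its blank oracle as with $w_{xy}$. Let $\Delta_{xy}$ be the total variation distance between the outcomes of this experiment under $D_0$ and $D_1$, where an outcome consists of the transcript and the controller's internal state.

The two oracles of the device differ only on $\{x,y\}$. Under $D_0$, given a prefix $\sigma$, the starting point $x$ has law $\mu_\sigma$ and is independent of the device's internal state, and $y$ is a uniform neighbor of $x$. For any address $v$,
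\[
\Pr(v\in\{x,y\},\ x\text{ not exposed at }\sigma\mid\sigma)\le\frac1s+n\cdot\frac1{sn}=\frac2s .
\]
No query made before halting follows a prefix at which $x$ is exposed. So (Q3) and Jensen's inequality give $\E\Delta_{xy}\le2T\sqrt{2/s}=\delta$.

\emph{Step 2: a device that helps in one direction.} Let $\Sigma^+=\{\sigma\in\Sigma:p_x(\sigma)\ge p_y(\sigma)\}$ and $\Sigma^-=\Sigma\setminus\Sigma^+$. Define a device that follows the rule $D_0$ until a prefix in $\Sigma^+$ occurs and follows $D_1$ from then on. Let $K'$ be the resulting kernel for the target $w_{xy}$.

The probability $K_{xy}(x,y)$ is the mean, over the outcomes of Step 1 under $D_1$, of the probability of going on to output $y$. Drawing the outcome under $D_0$ changes this mean by at most $\Delta_{xy}$. Separating the reasons for halting, we obtain
\[
K_{xy}(x,y)\le\Delta_{xy}+\beta_{xy}+\sum_{\sigma\in\Sigma^-}p_x(\sigma)+K'(x,y).
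\]
Under $K'$, the stationary flow out of $x$ equals the flow into $x$, because the protocol is fault-proof. The states other than $x$ and $y$ have total weight at most $2^{-n}$. Hence $K'(x,y)\le K'(y,x)+2^{-n}$. Finally, a run of $K'$ from $y$ agrees with the blank run from $y$ until it meets $\Sigma^+$ or the controller evaluates or outputs $x$. Thus $K'(y,x)\le\beta_{yx}+\sum_{\sigma\in\Sigma^+}p_y(\sigma)$. Together these give
\begin{equation}\label{eq:reduce}
K_{xy}(x,y)\le\Delta_{xy}+\beta_{xy}+\beta_{yx}+2^{-n}+R_{xy}.
\end{equation}

\emph{Step 3: the overlap is small.} Consider a blank run with a uniform starting point. For each ordered adjacent pair, let $r_{xy}$ be the value of $\min\{\mu_\sigma(x),\mu_\sigma(y)\}$ at the first prefix where either point is exposed, or zero if there is none. By Bayes' rule,
\[
\E R_{xy}=\frac1n\,\E\sum_{(x,y)}r_{xy},
\]
where the expectation on the right is over the run. We use the edge-isoperimetric inequality: a subset $B$ of the hypercube contains at most $|B|\log_2|B|$ ordered adjacent pairs \citep{harper}.

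Let $B_t$ be the set of points whose posterior ever reaches $t$. Each posterior is a nonnegative martingale, so the maximal inequality gives $\E|B_t|\le1/t$. Likewise, given any prefix, the expected number of points that enter $B_t$ at that prefix or later is at most $1/t$. Charge each pair of points in $B_t$ to one that enters no later than the other. This gives $\E|B_t|^2\le(2/t)\E|B_t|$. Jensen's inequality under the size-biased law then yields
\begin{equation}\label{eq:size}
\E\big[|B_t|\log_2|B_t|\big]\le\frac1t\log_2\frac2t .
\end{equation}
Now use the pointwise bound
\[
r_{xy}\le\frac\delta s\,\one[x\in B_{1/s}\text{ or }y\in B_{1/s}]
+\int_{\delta/s}^{1/s}\one[x,y\in B_t]\,dt+r_{xy}\one[r_{xy}\ge1/s].
\]
Summed over pairs, the first term has expectation at most $2n\delta$. By isoperimetry and \eqref{eq:size}, the second has expectation at most $\ln(1/\delta)\log_2(2s/\delta)$.

The third term vanishes unless $x$ and $y$ are first exposed at the same prefix. Let $H_\sigma$ be the set of points first exposed at $\sigma$, so that $|H_\sigma|\le s$. Applying isoperimetry to the level sets of $\mu_\sigma$ within $H_\sigma$ bounds the contribution of $\sigma$ by $\mu_\sigma(H_\sigma)\log_2s$. The expected sum of $\mu_\sigma(H_\sigma)$ along the run is the probability that the true starting point is ever exposed, which is at most one. Therefore
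\[
\E R_{xy}\le2\delta+\frac{(1+\ln(1/\delta))\log_2(2s/\delta)}{n}.
\]
Averaging \eqref{eq:reduce} completes the proof.
\end{proof}

\section{Discussion}

The Tjelmeland offset is usually valued because it simplifies selection probabilities. It also allows the expensive part of an iteration to be done by a machine that does not know the current state. Theorems~\ref{thm:main} and~\ref{thm:opt} show that this removes all bias from hardware faults at a constant-factor cost, and Theorem~\ref{thm:lower} shows that other moves can lack such a remedy. These are statements about query counts. Our constants are large, we report no hardware experiments, and the lower bound concerns black-box targets.

Three questions remain. First, weaker fault models may admit more moves. If two calls to the device are known to be independent and identically distributed, the swap in Theorem~\ref{thm:lower} can be protected by asking for $y$ from $x$ and then for $x$ from $y$, as in the reverse check of \citet{zappa}. We do not know how far that assumption can be relaxed. Second, encrypting each iteration under a fresh key might give approximate invariance against computationally bounded devices with memory. Third, Theorem~\ref{thm:main}(i) applies equally to annealers, constraint solvers and learned models. Any of them may supply the list $S$ without biasing the chain, and it would be useful to learn which of them finds the hidden state often enough to pay for itself.

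\appendix
\section{Why the State Is Hidden and the Device Is Reset}\label{app}

\begin{proposition}
Consider a fault-proof protocol.
\begin{enumerate}
\item[(i)] If the first message determines the current state, then the kernel does not depend on the device.
\item[(ii)] Suppose that one device gives the identity kernel and another gives an irreducible kernel $K$. Run two iterations from $X_0\sim\pi$. If $X_2\sim\pi$ even for devices that remember the first iteration, then $X_1$ is independent of the first transcript, for every device.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix a state $x$ and devices $D$ and $D'$. Consider the device that acts as $D'$ when the state is $x$ and as $D$ otherwise. Subtracting the invariance equation of $D$ from that of this device gives $\pi(x)\big(K_{D'}(x,\cdot)-K_D(x,\cdot)\big)=0$.

(ii) Fix a first transcript $\tau$ and put $\lambda(v)=\Pr(\tau,\ X_1=v)$. In the second iteration, let the device produce $K$ if it saw $\tau$ and the identity otherwise. The law of $X_2$ is $\pi-\lambda+\lambda K$. Hence $\lambda K=\lambda$, and irreducibility forces $\lambda\propto\pi$.
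\end{proof}

By (i), no classical check can make a useful protocol fault-proof if it opens by handing over the current state, as \QPP\ does. By (ii), a protocol that tolerates memory must keep the new state independent of everything that the device sees or says.

\end{document}
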